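# How often must Pandora change her mind?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Weitzman's search problem Pandora can list the boxes before she starts, open them in that order, and decide only when to stop. Olszewski and Weber let her utility depend on all the prizes she finds, and gave conditions under which such a list remains optimal. We ask how much of this survives when the utility is merely symmetric, nondecreasing and submodular, and the prizes are independent with finite expected utility.

Suppose there are $n$ boxes, that a list must be followed without omissions, and that Pandora may replace her list $k-1$ times at moments of her choosing. We show that the worst-case ratio of the optimal net reward to the best she can then obtain is $\Theta(\sqrt{n/k})$, for all $1\le k\le n$. So a single list can lose a factor of order $\sqrt n$, and guaranteeing a fixed share of the optimum takes a linear number of lists. The lower bound needs only a concave function of total wealth and three-valued prizes, and the positive reservation values never change their order. If Pandora may instead pass over boxes freely, one order always comes within a factor $O(\log n)$.

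## 1 Weitzman's problem and Pandora's list

### 1.1 An order fixed in advance

Pandora faces $n$ boxes. Opening box $i$ costs $c_i\ge0$ and reveals a prize $x_i\ge0$ with known distribution $F_i$. The prizes are independent. If she stops having opened the set $S$, her reward is
$$u(x_S)-\sum_{i\in S}c_i .$$
Let $V$ be the supremum of her expected reward over all policies. Policies may use private randomization.

Weitzman [12] solved the case $u(x_S)=\max_{i\in S}x_i$. His solution is simple in two ways. The order of search is fixed before any prize is seen, and a formula gives that order. This paper concerns the first property, so Pandora may choose her order by any method at all.

### 1.2 A utility of all the prizes

Olszewski and Weber [10] work under the following assumption, which we make throughout. We also suppose that $Eu(x_i)<\infty$ for each $i$.

**Assumption 1.** The function $u$ is defined on finite collections of nonnegative prizes. It has $u(\varnothing)=0$ and is unaffected by adding a zero prize. It is continuous, symmetric and nondecreasing. It is submodular: the benefit of raising one prize does not grow when another is raised.

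If Pandora holds the collection $z$, the *gain* and the *reservation value* of box $i$ are
$$g_i(z)=Eu(z,x_i)-u(z)-c_i,\qquad x_i^*(z)=\inf\{y\ge0:g_i(z,y)\le0\}.$$
The generalized Pandora rule opens a box of greatest reservation value for as long as that value is positive. Theorem 2 of the talk [10] (Theorem 3 in its arXiv version) proves this rule optimal under two further conditions.

**Assumption 2.** The benefit of adding a prize does not depend on the sizes of those prizes in hand that are at least as large.

**ORD.** The reservation values of the unopened boxes are always ordered as they were initially, except that they may become tied at $0$.

The exception for ties is implicit in [10]. It is needed even for Weitzman's utility, where a large prize sends the reservation values to $0$.

Under these conditions a fixed order is optimal. The application in [10] is to the utility
$$u(x_S)=\psi\Big(\sum_{i\in S}x_i\Big),\qquad \psi\text{ concave and nondecreasing},\quad\psi(0)=0, \tag{1}$$
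with every prize equal to $0$ or $1$. For general prizes this utility need not satisfy Assumption 2. It always satisfies Assumption 1 and ORD, since at total wealth $w$ the reservation value of box $i$ is $(x_i^*(\varnothing)-w)^+$. One might therefore hope that some fixed order remains nearly optimal, or that a few changes of plan would be enough.

### 1.3 Revising the list

**Definition 1.** In a *$k$-list policy*, Pandora writes an ordered list of some of the boxes and opens them from the top, omitting none. After any opening she may stop, or make a *revision*, replacing the list by a new list of unopened boxes. She must do one of these if the list runs out. Her choices may depend on all she has seen, but she makes at most $k-1$ revisions. She may also open nothing at all. Let $V_k$ be the supremum of the expected rewards of such policies.

Thus $0\le V_1\le\dots\le V_n=V$, and the conditions of Olszewski and Weber give $V_1=V$.

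**Question 1.** How large can $V/V_k$ be without Assumption 2?

Theorems 1 and 2 show that for all $1\le k\le n$,
$$\frac16\sqrt{\frac nk}\ \le\ \sup\frac{V}{V_k}\ \le\ 182\sqrt{\frac nk}. \tag{2}$$
The supremum is over $n$-box problems with $V>0$ that satisfy our standing assumptions. The lower bound uses a utility of the form (1), so imposing ORD improves the worst case by at most a constant factor.

The comparison of fixed and adaptive orders is a recurring theme in the survey of Beyhaghi and Cai [3]. The closest work after [10] is by Berger, Ezra, Feldman and Fusco [2]. They keep Weitzman's utility and show that a fixed order remains optimal for submodular *costs*, though not for subadditive ones. Qin, Zhang, Zhang and Zhu [11] exhibit a constant-factor loss from fixed orders when boxes have deadlines. Choi [5] shows that gross substitutes is necessary for an index rule to be uniformly optimal. That concerns the formula for the order, and its deterministic counterexamples all have $V_1=V$.

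Related questions arise in stochastic packing and probing. Barak and Talgam-Cohen [1] study knapsack policies with a limited number of adaptive queries. Dean, Goemans and Vondrák [6] found adaptivity gaps of order $\sqrt d$ for packing with $d$ resources, whereas our example has only one resource. When a monotone submodular utility is maximized under constraints, with no costs subtracted, adaptivity is worth at most a factor of 2 [4], and polylogarithmically many rounds come close to the greedy guarantee [7]. Our upper bounds start from an idea of Gupta, Nagarajan and Singla [8, 9], which is to read a list off a simulated run of the adaptive policy.

## 2 Necessity of many lists

Write $y\preceq z$ if the prizes in $y$ can be matched to distinct prizes in $z$ that are at least as large. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) The expected reward of a policy is the expected sum of the gains of the boxes it opens, each evaluated just before opening.

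(b) If $y\preceq z$, then $g_i(y)\ge g_i(z)$.

(c) Given the history at any point in a search, the expected sum of all later gains is at most $V$.

(d) A policy that makes a random number $R$ of revisions has expected reward at most $(1+ER/k)V_k$.

**Theorem 1.** *Let $u(x_S)=\min\{1,\sum_{i\in S}x_i\}$ and $1\le k\le n$. There are $n$ boxes, each with at most three possible prizes, such that ORD holds, the initial reservation values are finite and distinct, and*
$$V\ge\tfrac16\sqrt{n/k}\;V_k>0 .$$
*On these boxes the generalized Pandora rule earns at most $2V/n$.*

The boxes will be worth opening only in increasing order, and each will have a small chance of spoiling the next $m$. A list with wide gaps is then short, while a list with narrow gaps soon has to be abandoned.

*Proof.* Put
$$m=\lfloor\sqrt{n/k}\rfloor,\qquad r_j=3^{\,j-n-m-1},\qquad b=\frac{r_1}{2n(n+1)} .$$
For $j=1,\dots,n$, let
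$$x_j=\begin{cases}1-r_j&\text{with probability }1/(2n)\quad\text{(a windfall)},\\ 2r_{j+m}&\text{with probability }1/(2m)\quad\text{(a jump)},\\ 2r_j&\text{otherwise.}\end{cases}$$
Since $r_j\le1/9$ and $2r_{j+m}\le2/3$, we always have $2r_j\le x_j\le1-r_j$. Let $c_j=Ex_j-b$, which is positive.

At wealth $w$ the gain of box $j$ is
$$g_j(w)=b-E\big(x_j-(1-w)^+\big)^+\le b .$$
If $w\le r_j$, the expectation vanishes. If $w\ge2r_j$, the windfall alone contributes at least $r_j/(2n)\ge(n+1)b$ to it. Hence
$$g_j(w)=b\quad(w\le r_j),\qquad\qquad g_j(w)\le-nb\quad(w\ge2r_j). \tag{3}$$

By continuity $r_j<x_j^*(\varnothing)<2r_j$, so these values are finite and strictly increasing in $j$. ORD holds because $u$ has the form (1). The Pandora rule opens box $n$ and then stops, earning $b$. In particular $V_k\ge b>0$.

*(i) An adaptive policy earns at least $nb/2$.* Begin with box 1. After a windfall, stop. After a prize $2r_h$, open box $h+1$ if it exists, and otherwise stop. The successive values of $h$ are strictly increasing, so when box $h+1$ is opened the wealth is at most
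$$2(r_1+\dots+r_h)=r_{h+1}-r_1 .$$
By (3), every opening has gain $b$.

Say that an opening advances the search by $n$ after a windfall, by $m+1$ after a jump, and by $1$ otherwise. The total advance on stopping is at least $n$. Given the past, the mean advance of an opening is at most $1+\frac12+\frac12=2$. So the expected number of openings is at least $n/2$, and $V\ge nb/2$.

*(ii) A $k$-list policy earns at most $3b\sqrt{nk}$.* Call an opening of box $j$ *late* if the wealth is already at least $2r_j$. On any run with a late opening, (3) shows that the sum of gains is negative. Modify the policy so that it stops just before its first late opening, and let $N$ be the number of boxes it then opens. By Lemma 1(a), the original policy earns at most $b\,EN$.

The modified policy opens boxes in increasing order, because $x_j\ge2r_j$. Call an opening *final* if it is the last one made from its list. At most $k$ openings are final. Call an opening of box $j$ *guarded* if the current list has a next entry and that entry exceeds $j+m$. Otherwise call it *exposed*. This distinction is settled before the prize is seen.

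A guarded opening that is not final is followed by a box whose number is larger by at least $m+1$. So there are at most $n/(m+1)$ such openings.

An exposed opening is final whenever it produces a jump, because the next entry, if there is one, would then be late. Thus
$$E[\text{number exposed}]\le2m\,E[\text{number exposed and final}].$$
Adding the guarded final openings gives
$$EN\le\frac n{m+1}+2mk\le3\sqrt{nk}.$$
Together, (i) and (ii) prove the theorem. $\square$

The utility can be made strictly increasing. Adding $\sum_{i\in S} x_i$ to $u$, and $Ex_j$ to each $c_j$, leaves every gain unchanged.

## 3 Sufficiency of the same number of lists

We now show that no utility satisfying Assumption 1 is worse by more than a constant factor. Neither Assumption 2 nor ORD is used.

**Theorem 2.** *Suppose Assumption 1 holds and the $n$ prizes are independent, with $Eu(x_i)<\infty$. Then for $1\le k\le n$,*
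$$V\le182\sqrt{n/k}\;V_k .$$

Pandora will simulate a good adaptive policy and really open a sparse sample of its boxes. She revises her list only when a real prize is unusually large. Every other real prize is matched to a simulated prize at least as large, so that Lemma 1(b) protects her later gains. The difficulty is that an adaptive policy can steer its run so that suitable simulated prizes are scarce. Lemma 2 shows that with only $n$ boxes it cannot do so often.

### 3.1 Crowded and covered steps

Write $x_i=Q_i(U_i)$, where $Q_i$ is the quantile function of $F_i$ and the *labels* $U_i$ are independent and uniform on $(0,1)$. We may suppose that opening a box reveals its label, since Pandora can draw the label from its conditional law given the prize.

Fix a deterministic policy $\pi$. At step $t$ of its run it opens box $I_t$, with gain $G_t$. Both are determined by the labels at earlier steps. A random set $D$ of steps is *predictable* if the same is true of the event $\{t\in D\}$. Put
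$$W(D)=E\sum_{t\in D}G_t .$$

Fix $p\in(0,1)$ and an integer $m$ with $pm\ge5$. Let $q_i=Q_i(1-p)$, and number the boxes so that $q_1\ge\dots\ge q_n$. Call a step *high* if its label exceeds $1-p$. At a high step $t$ the prize is at least $q_{I_t}$, and at any other step it is at most $q_{I_t}$.

For $1\le a\le n$, let $C_t(a)$ count the steps $s<t$ with $I_s\le a$. Let $H_t(a)$ count those among them that are high.

**Definition 2.** Step $t$ is *crowded* if, for some multiple $a$ of $m$ with $I_t\le a\le n$,
$$C_t(a)\ge m\big(H_t(a)+1\big). \tag{4}$$

The crowded steps form a predictable set. The next two lemmas are proved in Appendices B and C.

**Lemma 2.**

(a) The expected number of crowded steps is at most $2ne^{-pm/2}$.

(b) For every step $t$ and every $a$, at most $2m(H_t(a)+1)$ uncrowded steps $s<t$ have $I_s\le a$.

Now *mark* each step with probability $\rho=1/(4m)$, independently of the other marks and of the run. Call step $t$ *covered* if, for every $a$, at most $H_t(a)$ of the marked uncrowded steps $s<t$ have $I_s\le a$.

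**Lemma 3.** Given the entire run, each of its steps is covered with probability at least $1/2$.

### 3.2 From a simulated run to a list

**Lemma 4.** Let $D$ be a predictable set of steps, all with positive gain, and let $D'$ be the set of crowded steps in $D$. Then
$$W(D)\le\big(1+E|D|/k\big)V_k, \tag{5}$$
$$W(D\setminus D')\le\big(8m+2p\,E|D|/k\big)V_k. \tag{6}$$

*Proof.* For (5), Pandora simulates $\pi$. At steps in $D$ she opens the real box and uses its label. At other steps she invents an independent uniform label. Her real prizes are among the simulated ones, so her gain at each $t\in D$ is at least $G_t$. She can use a new list for every opening, and Lemma 1(d) gives (5).

For (6), she first draws the marks. For each box $i$ she also draws $A_i$, uniform on $(0,1)$, and $B_i$, uniform on $(0,1-p)$. All these draws are independent. She then simulates $\pi$, and really opens $I_t$ exactly when step $t$ of the simulation is in $D\setminus D'$, marked and covered. She can decide this from the marks and the earlier simulated labels. The simulated label of $i=I_t$ is
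$$\begin{cases}A_i&\text{if she does not open the box},\\ B_i&\text{if she opens it and }U_i\le1-p,\\ U_i&\text{if she opens it and }U_i>1-p.\end{cases}$$
Call the third case a *surprise*.

*The simulation has the right law.* Condition on all the marks and on the variables $U,A,B$ of the boxes $I_1,\dots,I_{t-1}$. Whether or not she opens $I_t$, its simulated label is uniform on $(0,1)$. So the simulated run has the law of a run of $\pi$ and is independent of the marks.

*Her gains are at least the simulated gains.* Suppose she opens a box at step $t$, and consider the earlier steps. Match the real prize of each surprise to its own simulated prize, which is equal to it.

Every real opening is marked and uncrowded, and step $t$ is covered. So for every $a$, the real openings among boxes $1,\dots,a$ are no more numerous than the high steps among those boxes. A surprise is both a real opening and a high step, so this remains true when the surprises are removed from both sets.

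Arrange the two remaining sets by box number, and match the $r$th member of the first to the $r$th member of the second. A real opening of box $i$ is then matched to a high step at a box $j\le i$. The real prize is at most $q_i$, and the simulated prize is at least $q_j\ge q_i$. Hence her real prizes are $\preceq$ the simulated ones, and her gain is at least $G_t$.

The mark at $t$ is independent of the run and of the earlier marks. By Lemma 3, given the simulated run, each step of $D\setminus D'$ is a real opening with probability at least $\rho/2$. Her expected reward is therefore at least $W(D\setminus D')/(8m)$.

*She revises only after a surprise.* In the absence of surprises, all simulated labels come from variables she drew in advance. So at the start, and again after each surprise, she can run the simulation to its end on the supposition that no further surprise occurs. The boxes she would open form her list, and she stops if there are none. The list is correct up to and including the next surprise.

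She opens at most $\rho E|D|$ boxes on average, and each is a surprise with conditional probability $p$. Thus $ER\le pE|D|/(4m)$. Lemma 1(d) now gives
$$\frac{W(D\setminus D')}{8m}\le\Big(1+\frac{pE|D|}{4mk}\Big)V_k,$$
which is (6). $\square$

The crowded steps are few, but they may carry most of the gain. We deal with them by applying Lemma 4 again with a larger $p$.

*Proof of Theorem 2.* A randomized policy is a mixture of deterministic ones, so it suffices to bound the expected reward of $\pi$. This is at most $W(D_0)$, where $D_0$ is the predictable set of steps with positive gain.

Put $\lambda_j=2^{-j}\sqrt{n/k}$, and let $J$ be the least $j\ge0$ with $\lambda_j\le1$. We construct predictable sets $D_0\supseteq D_1\supseteq\dots\supseteq D_J$ such that
$$E|D_j|\le4^{-j}n=k\lambda_j^2. \tag{7}$$
This holds for $j=0$. For $j<J$, take
$$p=1/\lambda_j,\qquad m=\lceil5(j+1)\lambda_j\rceil,$$
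and number the boxes afresh for this $p$. Let $D_{j+1}$ consist of the steps of $D_j$ that are crowded for these parameters. Since $e^{5/2}>8$, Lemma 2(a) gives
$$E|D_{j+1}|\le2n\,8^{-(j+1)}\le4^{-(j+1)}n,$$
as required. By (6), (7) and $\lambda_j>1$,
$$W(D_j\setminus D_{j+1})\le(8m+2\lambda_j)V_k\le\big(40(j+1)+10\big)\lambda_jV_k .$$
By (5) and (7), $W(D_J)\le2V_k$. Using $\sum_{j\ge0}(j+1)2^{-j}=4$ and $\sum_{j\ge0}2^{-j}=2$, we obtain
$$W(D_0)\le\big(180\sqrt{n/k}+2\big)V_k\le182\sqrt{n/k}\;V_k.\qquad\square$$

**Corollary 1.** *Let $0<\alpha\le1$. The least $k$ that guarantees $V_k\ge\alpha V$ in every $n$-box problem satisfying the hypotheses of Theorem 2 lies between $\alpha^2n/36$ and $\lceil182^2\alpha^2n\rceil$.*

This follows from (2) and $V_n=V$.

## 4 A digression: passing over boxes

The adaptive policy in Theorem 1 visits the boxes in a fixed order, but passes over those that have been spoiled. A policy that passes over at most $k-1$ boxes before stopping is a $k$-list policy, so the lower bound applies to it. Unlimited passing does much better.

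**Theorem 3.** *Under the hypotheses of Theorem 2, put $K=1+2\ln(2n)$. There is a fixed order of the boxes such that, by going through it once and opening or permanently passing over each box, Pandora can earn at least $V/(33K)$.*

The proof is in Appendix D.

## 5 Conclusions

Without Assumption 2, the fixed-order conclusion of Olszewski and Weber has no constant-factor version. It fails for their own class of utilities once three-valued prizes are allowed, even though ORD continues to hold. What remains under Assumption 1 is a share of order $\sqrt{k/n}$ with $k$ lists, and that order is best possible.

The example depends on $k$, and its net rewards are very small compared with its costs. Theorems 2 and 3 start from a good adaptive policy, so they establish that good lists exist without giving an efficient way to find them. We do not know whether the logarithm in Theorem 3 can be replaced by a constant.

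## Appendix

### A Proof of Lemma 1

(a) The reward is the sum, over openings, of the increase in $u$ less the cost. By Assumption 1 the increase due to box $i$ lies between $0$ and $u(x_i)$, so it is integrable. Given the prizes seen and the private randomization, the unopened prizes keep their original independent laws. The conditional expectation of each term is therefore the corresponding gain.

(b) Pad $y$ with zeros and permute it so that $y\le z$ coordinatewise. Raising one coordinate at a time, submodularity gives $u(y,x)-u(y,0)\ge u(z,x)-u(z,0)$ for every $x\ge0$. Now take expectations.

(c) Condition on the history and the private randomization. The rest of the search defines a policy for the unopened boxes, and this policy could be run with no prizes in hand. By (b) its gains would be no smaller, and by (a) their expected sum would be at most $V$.

(d) Divide the search into consecutive phases of $k$ lists, the last possibly shorter. At most $1+R/k$ phases begin. Given the history at the start of a phase, the phase is a $k$-list policy. By the argument for (c), its conditional expected sum of gains is at most $V_k$. Sum over phases and apply (a). $\square$

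### B Proof of Lemma 2

(a) Fix a positive multiple $a\le n$ of $m$, and consider the successive steps with $I_t\le a$. Each is high with probability $p$, given the past. If we append independent tosses when these steps run out, their indicators form an i.i.d. Bernoulli($p$) sequence. Let $Z_\ell$ be the sum of the first $\ell$ terms.

The $(\ell+1)$th such step can satisfy (4) for this $a$ only if $Z_\ell\le\ell/m-1$, which requires $\ell\ge m$. Put $\gamma=2e^{-pm/2}\le1/2$. By Markov's inequality,
$$P(Z_\ell\le\ell/m-1)\le2^{\ell/m-1}E2^{-Z_\ell}=2^{\ell/m-1}(1-p/2)^\ell\le\tfrac12\gamma^{\ell/m}.$$
The sum over $\ell\ge m$ is at most $\frac m2\sum_{r\ge1}\gamma^r\le m\gamma$. There are at most $n/m$ choices of $a$, so the expected number of crowded steps is at most $n\gamma$.

(b) Let $a'=m\lfloor a/m\rfloor$. No box is opened twice, so fewer than $m$ steps have $a'<I_s\le a$. If any uncrowded steps before $t$ have $I_s\le a'$, let $s$ be the last of them. Then (4) fails at step $s$ for $a'$, so their number is at most
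$$C_s(a')+1\le m\big(H_s(a')+1\big)\le m\big(H_t(a)+1\big).$$
Adding the two counts proves (b). $\square$

### C Proof of Lemma 3

Fix the run and a step $t$. Arrange the uncrowded steps before $t$ by increasing box number, and let $M_\ell$ be the number of marks among the first $\ell$ of them.

Suppose covering fails at $a$, and let $\ell$ be the number of these steps with $I_s\le a$. Then $\ell\ge1$, and Lemma 2(b) gives
$$M_\ell\ge H_t(a)+1\ge\frac{\ell}{2m}.$$
The marks are i.i.d., so the averages $M_\ell/\ell$, read in decreasing order of $\ell$, form a nonnegative martingale with mean $\rho$. By Doob's maximal inequality, the probability that any of them reaches $1/(2m)$ is at most $2m\rho=1/2$. $\square$

### D Proof of Theorem 3

We may suppose $V>0$. Fix a deterministic policy $\pi$ with expected reward $v$, and define $I_t$ and $G_t$ as before. For $y\ge0$ put $\bar F_i(y)=P(x_i\ge y)$ and
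$$\Lambda_t(y)=\sum_{s<t}\bar F_{I_s}(y),\qquad T(y)=\sum_{i=1}^n\bar F_i(y).$$
Let $N_t(y)$ count the prizes found before step $t$ that are at least $y$. The function $T$ is nonincreasing and left-continuous, starts at $n$, and tends to $0$. So $y_a=\max\{y:T(y)\ge a\}$ exists for $a=1,\dots,n$.

Call step $t$ *regular* if
$$\Lambda_s(y_a)\le(2\ln2)N_s(y_a)+2\ln(2n)\qquad\text{for all }a\text{ and all }s\le t.$$
Since $e^{f/2}(1-f/2)\le1$ for $f\in[0,1]$, the process $e^{\Lambda_t(y_a)/2}2^{-N_t(y_a)}$ is a nonnegative supermartingale starting at $1$. It reaches $2n$ with probability at most $1/(2n)$. Hence an irregular step occurs with probability at most $1/2$. The first such step is recognized before its box is opened, so Lemma 1(c) gives
$$E\sum_{t\text{ regular}}G_t^+\ge v-V/2. \tag{8}$$

At a regular step we have
$$\Lambda_t(y)\le K\big(N_t(y)+1\big)\qquad\text{for every }y\ge0. \tag{9}$$
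To see this, let $a=\lfloor T(y)\rfloor$. If $a=0$, then $\Lambda_t(y)<1$. Otherwise $y\le y_a$, so $N_t(y)\ge N_t(y_a)$ and $\Lambda_t(y)-\Lambda_t(y_a)\le T(y)-T(y_a)<1$. Regularity then gives (9).

Pandora now simulates a whole run of $\pi$ on invented prizes, independent of the real ones. She marks each step independently with probability $\rho=1/(3eK)$. She visits $I_1,I_2,\dots$ in turn, and opens $I_t$ exactly when step $t$ is regular and marked, $G_t>0$, and her real prizes are $\preceq$ the simulated prizes before $t$. She passes over all other boxes. Each opening has gain at least $G_t$.

Condition on the simulated run, and fix a regular step $t$. Let $z_1\ge\dots\ge z_{t-1}$ be the earlier simulated prizes. The condition involving $\preceq$ can fail only if, for some $r\le t-1$, at least $r$ earlier marked boxes contain real prizes greater than $z_r$. Letting $y\downarrow z_r$ in (9) gives
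$$\sum_{s<t}P(x_{I_s}>z_r)\le Kr .$$
By independence, the probability that there are $r$ such boxes is at most
$$\frac{(\rho Kr)^r}{r!}\le(e\rho K)^r=3^{-r}.$$
The sum over $r$ is at most $1/2$. So, given the simulated run, each regular step with positive gain is a real opening with probability at least $\rho/2$.

By (8), she earns at least $(v-V/2)/(6eK)$. Since $12e<33$, this exceeds $V/(33K)$ when $v$ is close enough to $V$. Some outcome of the simulation and the marks does at least as well as the average, and fixing that outcome fixes the order. $\square$
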